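\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{{\mathbb A}}
\newcommand{\BC}{{\mathbb B}{\mathbb C}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\e}{{\bf e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Capacity of hypercomplex perceptrons]
{The storage capacity of complex, bicomplex and hypercomplex perceptrons}
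\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we determine how many random patterns a multivalued neuron can separate. We begin with an exact formula in the complex and bicomplex cases. Our main result is a sharp threshold for Gaussian patterns, valid over every finite dimensional real algebra spanned by its products and for every activation function whose cells are convex cones. The threshold is given by a finite dimensional variational formula. The proof rests on an extension of Gordon's min-max inequality to matrices with entries in an algebra, which requires no convexity.
\end{abstract}

\maketitle

\section{Introduction}

The convergence theorem for Rosenblatt's perceptron (see \cite{novikoff,rosenblatt}) is a conditional statement: the algorithm succeeds if the data are separable. How often this hypothesis holds was settled by Wendel \cite{wendel} and Cover \cite{cover}. A real neuron with $n$ weights separates about $2n$ random patterns and no more, and the number $2$ is called its capacity. Gardner \cite{gardner} recovered and extended this result by methods of statistical physics, and proofs of her formula can be found in \cite{ST,stojnic}. We recall what we need in Subsection~\ref{classical}.

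The multivalued neuron (see \cite{aizenberg}) has complex weights, and its output records which of $k$ equal sectors contains the weighted sum. Alpay, Diki and Vajiac \cite{ADV} studied a bicomplex version, again under a separability hypothesis, and proposed to develop the theory for quaternions, hyperbolic numbers and higher dimensional algebras. They stress that the multiplication rules make such a neuron differ from a real network of the same dimension. This leads to two questions. When does the separability hypothesis hold, and does the answer depend on the multiplication? In the present work we answer both, for Gaussian patterns and all these algebras at once.

Two cases have been treated in physics by non-rigorous methods: the complex neuron, under the name of clock model \cite{GBK}, and the real multiclass or Potts perceptron \cite{GK,NR}. For three classes the predicted capacity is $2.40$ in both models (see the survey \cite{bolle}). There are also rigorous asymptotics for convex learning problems with vector or complex outputs \cite{BP,loureiro}. To our knowledge the threshold for exact separability has not been derived from them. One difficulty is that the components of a separating weight vector may live on arbitrarily different scales.

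The two usual proofs of the real theorem do not carry over. Cover's proof counts the chambers of a hyperplane arrangement, and the cells of a general activation function are not of this kind. The other proof uses Gordon's inequality \cite{gordon85,gordon88} together with convex duality, as in \cite{stojnic} (see also \cite{ALMT}), and the sign condition behind that inequality already fails over $\C$. We follow this second route. We show that the failure comes only from the antisymmetric part of an overlap matrix, and that a negligible random field removes this part.

\subsection{Preliminaries: The Classical Capacity Theorem}
\label{classical}

We write $\Bin(N,p)$ for a binomial random variable.

\begin{theorem}[\cite{cover,wendel}]
Let $x_1,\dots,x_N\in\R^n$, any $\min(n,N)$ of them being linearly independent, and attach to them independent fair signs. The two classes are separated by a hyperplane through the origin with probability $\PP\big(\Bin(N-1,\frac12)<n\big)$.
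\end{theorem}

\begin{theorem}[\cite{gordon85,gordon88}]
\label{realgordon}
Let $T$ and $U$ be non-empty closed subsets of the unit spheres of $\R^n$ and $\R^N$. If $G\in\R^{N\times n}$, $g\in\R^N$ and $h\in\R^n$ have independent standard Gaussian entries, then
\[
\E\min_{w\in T}\max_{y\in U}\ip{y}{Gw}\ \ge\ \E\max_{y\in U}\ip{y}{g}-\E\max_{w\in T}\ip{w}{h}.
\]
\end{theorem}

\begin{remark}
The proof of Theorem~\ref{realgordon} uses the inequality $(1-\ip{w}{w'})(1-\ip{y}{y'})\ge0$. Over $\C$ the corresponding quantity is the real part of $(1-\ip{w}{w'})\overline{(1-\ip{y}{y'})}$, with Hermitian products. It is negative for $w'=e^{i\phi}w$, $y'=e^{-i\phi}y$ and small $\phi\neq0$.
\end{remark}

We use freely the following standard tools, for which we refer to \cite{vershynin}: Gaussian integration by parts and interpolation, Gaussian concentration for Lipschitz functions, the bound $\E\|G\|\le\sqrt N+\sqrt n$, and the volume bound for nets.

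\subsection{Overview of our results}
Section~\ref{neurons} introduces hypercomplex neurons. In Section~\ref{complex} we compute exactly the probability of separability for the complex and bicomplex neurons of \cite{ADV}. Their capacity is $4k/(3k-4)$. In Section~\ref{comparison} we extend Theorem~\ref{realgordon}, up to an error of lower order, to every algebra. Section~\ref{general} contains our main result, Theorem~\ref{main}, which gives the capacity in general. We then evaluate it for quaternions, octonions, bicomplex numbers and the real multiclass perceptron. For the usual algebras and a sufficiently symmetric activation function the capacity does not depend on the multiplication. Without symmetry it does, and zero divisors can either raise or lower it. Finally, below capacity the perceptron algorithm makes only $O(n)$ corrections.

\section{Introduction to Hypercomplex Neurons}
\label{neurons}

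\subsection{Algebras and their covariance maps}
Let $\A$ be a real algebra of dimension $d$, not necessarily commutative or associative. We fix a basis, identify $\A$ with $\R^d$, and use the real Euclidean inner product on $\A$ and on $\A^n$. If $B_a$ is the matrix of right multiplication by the $a$-th basis element, and $x$ has coordinates $x^a$, then
\begin{equation}
\label{product}
wx=\sum_{a=1}^m x^aB_aw,
\end{equation}
with $m=d$. It costs nothing to let $B_1,\dots,B_m$ be arbitrary real $d\times d$ matrices and to take \eqref{product} as the definition of $wx$ for $w\in\A$ and $x\in\R^m$, and we do so. The case $m=1$, $B_1=I$ describes a real network with $d$ outputs.

\begin{definition}
The covariance maps of $\A$ are defined on $d\times d$ matrices by
\[
\eta(C)=\sum_aB_aCB_a^t,\qquad \eta^*(\Lambda)=\sum_aB_a^t\Lambda B_a .
\]
The overlap of $w,w'\in\A^n$ is the $d\times d$ matrix $R(w,w')=\sum_iw_i(w_i')^t$.
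\end{definition}

We give $d\times d$ matrices the inner product $\ip{C}{\Lambda}=\tr(C\Lambda^t)$ and the associated norm $\|\cdot\|_2$. The maps $\eta$ and $\eta^*$ are adjoint, commute with transposition, and preserve positive semidefiniteness. If $x$ is standard Gaussian, then $wx$ has covariance $\eta(ww^t)$.

\begin{remark}
\label{examples}
In $\C$, the quaternions $\mathbb H$ and the octonions $\mathbb O$ we have $\|wx\|=\|w\|\,\|x\|$. Hence $\eta(C)=(\tr C)I$ for symmetric $C$, and $\eta^*(I)=dI$.

The bicomplex algebra $\BC$ has the basis $1,{\bf i},{\bf j},{\bf ij}$, where ${\bf i}$ and ${\bf j}$ commute and square to $-1$. With $\e_1=(1+{\bf ij})/2$ and $\e_2=(1-{\bf ij})/2$, its elements are $Z=\lambda_1\e_1+\lambda_2\e_2$ with $\lambda_1,\lambda_2\in\C$. The product is componentwise, $\|Z\|^2=(|\lambda_1|^2+|\lambda_2|^2)/2$, and we put $Z^*=\overline{\lambda_1}\e_1+\overline{\lambda_2}\e_2$. The two components of a standard Gaussian element are independent and rotation invariant. It follows that, for symmetric $C$, the matrix $\eta(C)$ is $4$ times the average of $OCO^t$ over $O\in O(2)\times O(2)$, this group acting on $\C\e_1\oplus\C\e_2$.
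\end{remark}

\subsection{Activation functions and separability}
An activation function is described by its \emph{cells}, a finite family of closed convex cones $K_\ell\subset\A$ with non-empty interiors. The neuron answers $\ell$ when its weighted sum is interior to $K_\ell$. The cells of the complex activation function $P$ are the $k\ge2$ sectors $2\pi\ell/k\le\arg z\le2\pi(\ell+1)/k$. The cells of the bicomplex activation function $\mathcal P(Z)=P(\lambda_1)\e_1+P(\lambda_2)\e_2$ of \cite{ADV} are the $k^2$ products of two sectors.

Patterns $x_j=(x_{j1},\dots,x_{jn})$, $1\le j\le N$, define a real linear map
\[
X:\A^n\longrightarrow\A^N,\qquad (Xw)_j=\sum_{i=1}^nw_ix_{ji}.
\]

\begin{definition}
The patterns $x_j$ with labels $\ell_j$ are separable if there is $w\in\A^n$ such that $(Xw)_j$ is interior to $K_{\ell_j}$ for every $j$.
\end{definition}

We call the patterns \emph{Gaussian} if all the coordinates $x^a_{ji}$ are independent standard Gaussian variables. Then $X=\sum_aG^a\otimes B_a$ with independent real Gaussian matrices $G^a$. Any other covariance common to the $x_{ji}$ can be absorbed in the $B_a$. We write $\K=\prod_jK_{\ell_j}$, and $\K^\circ=\{y:\ip yz\le0\text{ for all }z\in\K\}$ for its polar cone.

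\section{The capacity of the perceptron in the complex case}
\label{complex}

In the complex case there is an exact formula, which does not require Gaussian patterns. It applies for instance to independent inputs uniformly distributed on the unit circle.

\begin{theorem}
\label{exact}
Let $x_1,\dots,x_N$ be random vectors in $\C^n$, any $\min(n,N)$ of which are almost surely linearly independent. Assume that their joint law does not change when each $x_j$ is multiplied by its own constant of modulus one. Then, for the activation function $P$ and any fixed labels, the patterns are separable with probability
\begin{equation}
\label{exactformula}
\PP\Big(\Bin\big(N-1,\tfrac12\big)+\Bin\big(N,1-\tfrac2k\big)<2n\Big),
\end{equation}
the two binomial variables being independent.
\end{theorem}

\begin{proof}
We may assume that $(Xw)_j=e^{i\phi_j}z_j(w)$, where the $z_j$ are fixed complex linear forms in general position and the phases $\phi_j$ are independent and uniform. Let $\chi$ be the combinatorial Euler characteristic. It is additive on disjoint unions and equals $(-1)^r$ on a non-empty relatively open convex polyhedron of dimension $r$ (see \cite[Chapter 4]{dries}). Put
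\[
f(E_1,\dots,E_N)=\E\,\chi\big(\{w\in\C^n:\ (Xw)_j\in E_j\text{ for all }j\}\big).
\]
This function is additive and rotation invariant in each argument. The probability we want is $f(S,\dots,S)$, where $S$ is an open sector of angle $2\pi/k$.

The plane consists of $k$ open sectors, $k$ open rays and the origin, and a line consists of two open rays and the origin. Hence in each argument we may replace $S$ by the formal combination
\[
\tfrac1k\,[\C]-\tfrac12\,[\R]+\big(\tfrac12-\tfrac1k\big)[\{0\}].
\]

Consider a term of the expansion with $b$ arguments equal to $\R$ and $c$ equal to $\{0\}$. We claim that the corresponding subspace has almost surely real dimension $\max(2n-b-2c,0)$. This is clear if $c\ge n$. Otherwise we restrict to the common kernel of the $c$ forms, of complex dimension $r=n-c$, on which any $r$ or fewer of the other forms are independent. The $b$ remaining equations read $z_j-t_j\overline{z_j}=0$ with $t_j=e^{-2i\phi_j}$. Choose $\min(b,2r)$ of them and split these into two groups of size at most $r$. The forms $z_j$ of the first group and $\overline{z_j}$ of the second are together linearly independent. So some maximal minor of the chosen equations is a polynomial in the $t_j$ in which the product of the $t_j$ over the second group has a non-zero coefficient. This minor is almost surely non-zero, which proves the claim.

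Let $Y$ be a sum of $N$ independent variables taking the values $0,1,2$ with probabilities $\frac1k,\frac12,\frac12-\frac1k$. Since $\E(-1)^Y=0$, we obtain
\[
f(S,\dots,S)=\E(-1)^{Y+\max(2n-Y,0)}=2\,\PP(Y\text{ is odd and }Y<2n).
\]
The generating function of one summand is $\frac{1+t}{2}\big(\frac2k+(1-\frac2k)t\big)$. Thus $Y$ is the sum of the variable in \eqref{exactformula} and one more fair bit. Exactly one value of this bit makes $Y$ odd, and \eqref{exactformula} follows.
\end{proof}

\begin{corollary}
\label{sectors}
Let $N/n\to\alpha$. The probability \eqref{exactformula} tends to $1$ if $\alpha<4k/(3k-4)$ and to $0$ if $\alpha>4k/(3k-4)$. For the bicomplex activation function $\mathcal P$, if the two idempotent components of the patterns are independent and each satisfies the hypotheses of Theorem~\ref{exact}, the probability of separability is the square of \eqref{exactformula}.
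\end{corollary}

\begin{proof}
By the law of large numbers the threshold is given by $N(\frac32-\frac2k)=2n$. In the bicomplex case the two components are separated independently of each other.
\end{proof}

\begin{remark}
For $k=2$ we recover the theorem of Wendel and Cover in $\R^{2n}$, and for $k=3$ the predicted value $12/5$. The use of the Euler characteristic is classical in conic integral geometry; see \cite{AL}. The argument depends on cutting the plane into rotated copies of a sector, and a different method is needed in general.
\end{remark}

\section{Gordon's inequality in the hypercomplex case}
\label{comparison}

\subsection{Symmetry of overlaps}
The following lemma says that a random linear field makes any antisymmetric form nearly vanish on typical pairs of points. The bound depends neither on the measure nor on the dimension.

\begin{lemma}
\label{symmetry}
Let $\mu$ be a probability measure on the unit ball of a Euclidean space, and let $J$ be an antisymmetric operator with $\|J\|\le1$. Let $\xi$ be a centered Gaussian vector with covariance $s^2I$, $s>1$, and let $\mu_\xi$ be the probability measure proportional to $e^{\ip\xi w}d\mu(w)$. Then
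\[
\E\iint\ip{w}{Jw'}^2\,d\mu_\xi(w)\,d\mu_\xi(w')\le\frac7{\log s}.
\]
\end{lemma}

\begin{proof}
Let $\Phi(\xi)=\log\int e^{\ip\xi w}d\mu$. The mean of $\mu_\xi$ is $u=\nabla\Phi$ and its covariance is $\Sigma=\nabla^2\Phi$. Each derivative of $\Phi$ of positive order is bounded. Put
\[
v=Ju,\qquad a=\ip{v}{\Sigma v}\le1,\qquad b=\tr(\Sigma J\Sigma J^t)=\|\Sigma^{1/2}J\Sigma^{1/2}\|_2^2 .
\]
The second moment of $\mu_\xi$ is $\Sigma+uu^t$, and $\ip uv=0$. So the double integral equals $2a+b$.

The vector field $v$ has Jacobian $J\Sigma$ and divergence $\tr(J\Sigma)=0$. Gaussian integration by parts therefore gives
\begin{equation}
\label{ibp}
\E\big[\Psi\,\ip\xi v\big]=s^2\,\E\ip{\nabla\Psi}{v}
\end{equation}
whenever $\Psi$ is smooth and $\Psi$, $\nabla\Psi$ grow at most polynomially.

We first take $\Psi=\ip\xi v$, for which $\ip{\nabla\Psi}v=\|v\|^2+\ip{\xi}{J\Sigma v}$. We have
\[
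\dv(J\Sigma v)=\tr\big((J\Sigma)^2\big)+\ip{v}{\nabla\dv v}=-b.
\]
A second integration by parts now gives $\E\ip\xi v^2+s^4\,\E b=s^2\,\E\|v\|^2\le s^2$. Hence
\begin{equation}
\label{two}
\E b\le s^{-2},\qquad \E|\ip\xi v|\le s.
\end{equation}

Next we take $\Psi(\xi)=\Phi(\xi+\kappa v(\xi))-\Phi(\xi)$ with $\kappa>0$, so that $|\Psi|\le\kappa$. Let $u'=\nabla\Phi(\xi+\kappa v)$. Since $\ip{u}{J\Sigma v}=-a$, we have
\begin{equation}
\label{flow}
\ip{\nabla\Psi}{v}=\ip{u'}{v+\kappa J\Sigma v}
=\ip{u'}{v}-\kappa a+\kappa\ip{u'-u}{J\Sigma v}.
\end{equation}
By Jensen's inequality $\int e^{\kappa\ip vw}d\mu_\xi\ge e^{\kappa\ip vu}=1$. So the density $\varphi$ of $\mu_{\xi+\kappa v}$ with respect to $\mu_\xi$ is at most $e^\kappa$, and $\int\varphi^2d\mu_\xi\le e^\kappa$. As $u'-u=\int\varphi(w)(w-u)\,d\mu_\xi$, the Cauchy--Schwarz inequality gives
\[
|\ip{u'-u}{J\Sigma v}|\le e^{\kappa/2}\|\Sigma^{1/2}J\Sigma v\|\le e^{\kappa/2}\sqrt{ab}\le e^{\kappa/2}\sqrt b.
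\]
Taking expectations in \eqref{flow} and using \eqref{ibp} and \eqref{two}, we obtain
\[
\E a\le\frac1\kappa+\frac{e^{\kappa/2}}{s}+\frac1s .
\]
We choose $\kappa=\log s$. Since $\log s\le\sqrt s$, this gives $\E a\le3/\log s$, while $\E b\le1/\log s$.
\end{proof}

\begin{remark}
The idea of regularizing overlaps by a small perturbation comes from spin glass theory, where Talagrand's positivity principle \cite{talagrand} is used to correct a sign in an interpolation. Panchenko \cite{panchenko} proved that matrix overlaps become asymptotically symmetric under a suitable perturbation, by means of the Ghirlanda--Guerra identities and ultrametricity. Lemma~\ref{symmetry} reaches this conclusion directly, with one linear field and an explicit rate. The double integration by parts is the second order Stein formula; see \cite{BZ}.
\end{remark}

\subsection{The min-max inequality}
In the next theorem the matrices $B_a$ are arbitrary and the patterns are Gaussian.

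\begin{theorem}
\label{gordon}
For every $\epsilon>0$ there are $\theta,c_0,\nu_0>0$, depending only on $\epsilon$ and the $B_a$, with the following property. Let $\nu=N+n\ge\nu_0$, and let $C,\Lambda$ be positive semidefinite matrices of trace at most $1$. Let $T$ and $U$ be non-empty closed subsets of the unit balls of $\A^n$ and $\A^N$ such that
\[
\|R(w,w)-C\|_2\le\theta\quad(w\in T),\qquad\|R(y,y)-\Lambda\|_2\le\theta\quad(y\in U).
\]
Let $g\in\A^N$ and $h\in\A^n$ have independent centered Gaussian entries, with covariances $\eta(C)$ and $\eta^*(\Lambda)$ respectively. Then, with probability at least $1-e^{-c_0\nu}$,
\[
\min_{w\in T}\max_{y\in U}\ip{y}{Xw}\ \ge\ \E\max_{y\in U}\ip yg-\E\max_{w\in T}\ip wh-\epsilon\sqrt\nu .
\]
\end{theorem}

\begin{proof}
We denote by $c$ constants which depend only on the $B_a$, and we take $\theta\le1$. The left side is a $c$-Lipschitz function of the Gaussian coordinates. By concentration it is enough to prove the inequality for its expectation, with $\epsilon/2$ in place of $\epsilon$.

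For $0<\delta<1$ we replace $T$ and $U$ by $\delta$-nets contained in them, so that $|T|\,|U|\le(3/\delta)^{d\nu}$. This changes each of the three expectations by at most $c\delta\sqrt\nu$. Let $\beta=L\sqrt\nu$ with $L\ge1$. For a function $H$ on $T\times U$ put
\[
Z_w=\sum_{y\in U}e^{\beta H(w,y)},\qquad \mathcal F(H)=-\frac1\beta\log\sum_{w\in T}Z_w^{-1}.
\]
Then $|\mathcal F(H)-\min_w\max_yH|\le\beta^{-1}\log(|T|\,|U|)$. The gradient of $\mathcal F$ is the probability distribution $\pi(w,y)=p(w)q(y|w)$, where $p(w)$ is proportional to $Z_w^{-1}$ and $q(y|w)=e^{\beta H(w,y)}/Z_w$. The entry of its Hessian at $(w,y),(w',y')$ is
\begin{equation}
\label{hessian}
\beta\,\pi(w,y)\Big[\pi(w',y')+{\bf 1}_{w=w'}\big({\bf 1}_{y=y'}-2q(y'|w)\big)\Big],
\end{equation}
and these entries add up to zero.

Let $\xi\in\A^n$ be centered Gaussian with covariance $s^2I$, where $s=\nu^{1/4}$, and take $X,g,h,\xi$ independent. For $0\le t\le1$ put
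\[
H_t(w,y)=\sqrt t\,\ip y{Xw}+\sqrt{1-t}\,\big(\ip yg+\ip wh\big)-\beta^{-1}\ip\xi w .
\]
The last term changes the expected min-max by at most $\beta^{-1}\E\|\xi\|\le c\nu^{1/4}$.

Write $R=R(w,w')$ and $S=R(y,y')$. The process $\ip y{Xw}$ has covariance $\ip{\eta(R)}S$, and the process $\ip yg+\ip wh$ has covariance $\ip{\eta(C)}S+\ip{\eta(R)}\Lambda$. Up to the additive constant $\ip{\eta(C)}\Lambda$, the first minus the second is
\[
\Delta=\ip{\eta(C-R)}{\Lambda-S}.
\]
By Gaussian interpolation, $\frac d{dt}\E\mathcal F(H_t)$ is half the expected sum of the entries \eqref{hessian} multiplied by $\Delta$. When $w=w'$ we have $|\Delta|\le c\theta$. Therefore
\begin{equation}
\label{derivative}
\frac d{dt}\E\mathcal F(H_t)\ge\frac\beta2\,\E\sum\pi(w,y)\pi(w',y')\Delta-c\beta\theta .
\end{equation}

We split $R=R_++R_-$ and $S=S_++S_-$ into symmetric and antisymmetric parts. Since $\eta$ commutes with transposition,
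\[
\Delta=\ip{\eta(C-R_+)}{\Lambda-S_+}+\ip{\eta(R_-)}{S_-}.
\]
The matrix $C-R_+$ is within $\theta$ of the positive semidefinite matrix $\frac12R(w-w',w-w')$, and similarly for $\Lambda-S_+$. Hence $\Delta\ge-c\theta-c\|R_-\|_2$.

Each entry of $2R_-$ has the form $\ip w{Jw'}$, where $J$ is antisymmetric and $\|J\|\le1$. Moreover $p=\mu_\xi$ for a measure $\mu$ which depends only on $t,X,g,h$. Lemma~\ref{symmetry}, applied conditionally on these, gives
\[
\E\sum p(w)p(w')\|R_-\|_2\le c(\log\nu)^{-1/2}.
\]
We insert this in \eqref{derivative} and integrate over $t$. Since $h$ and $-h$ have the same law, we obtain the required inequality between expectations with an error of at most
\[
c\sqrt\nu\left(\delta+\frac{\log(3/\delta)}L+L\theta+\frac{L}{\sqrt{\log\nu}}+\nu^{-1/4}\right).
\]
It remains to choose $\delta$, $L$, $\theta$ and $\nu_0$, in this order.
\end{proof}

The theorem applies equally to $X^t$, with $B_a^t$ in place of $B_a$ and with $\eta,\eta^*$ interchanged. We will use it with the set of frames
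\[
T_n=\{w\in\A^n:\ R(w,w)=I/d\},\qquad n\ge d,
\]
which lies in the unit sphere. By the singular value decomposition, the maximum of $\ip wh$ over $T_n$ is $d^{-1/2}\tr\big(R(h,h)^{1/2}\big)$. If the entries of $h$ have covariance $\eta^*(\Lambda)$, then $R(h,h)/n\to\eta^*(\Lambda)$ in mean, and so
\begin{equation}
\label{frames}
\E\max_{w\in T_n}\ip wh=\big(F(\Lambda)+o(1)\big)\sqrt n,\qquad F(\Lambda):=d^{-1/2}\tr\big(\eta^*(\Lambda)^{1/2}\big).
\end{equation}

As a first consequence, Gordon's ``escape through a mesh'' theorem \cite{gordon88} holds asymptotically over the normed division algebras, with the same constants as over $\R$.

\begin{corollary}
Let $\A$ be $\C$, $\mathbb H$ or $\mathbb O$, let $\epsilon>0$, and let $T$ be any non-empty closed subset of the unit sphere of $\A^n$. With probability tending to $1$ as $N\to\infty$, uniformly in $n$ and $T$,
\[
\min_{w\in T}\|Xw\|\ge\sqrt{dN}-\E\max_{w\in T}\ip wh-\epsilon\sqrt{N+n},
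\]
where $h$ is a standard Gaussian vector.
\end{corollary}

\begin{proof}
Take $U=T_N$ and $\Lambda=I/d$. Cover $T$ by a bounded number of closed pieces, on each of which $R(w,w)$ is within $\theta$ of some $C$ of trace $1$. By Remark~\ref{examples} we have $\eta(C)=\eta^*(\Lambda)=I$, and as in \eqref{frames} we have $\E\max_U\ip yg=(1+o(1))\sqrt{dN}$. Now apply Theorem~\ref{gordon} to each piece.
\end{proof}

\section{The capacity of the perceptron in the hypercomplex case}
\label{general}

In this section the patterns are Gaussian and $N/n\to\alpha\in(0,\infty)$. The labels are fixed, and the frequency of the label $\ell$ tends to $p_\ell$. Random labels independent of the patterns are covered by conditioning. We assume that the products $wx$ span $\A$, which holds whenever $\A$ has a unit. This means that $\eta$ maps positive definite matrices to positive definite matrices.

\subsection{Hypercomplex Capacity Theorem}

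\begin{definition}
Let $\zeta$ be a standard Gaussian element of $\A$. For positive definite $d\times d$ matrices $Q,V$ put
\[
\DD(Q,V)=\sum_\ell p_\ell\,\E\min_{z\in K_\ell}\big\|V^{-1/2}(Q^{1/2}\zeta-z)\big\|^2 .
\]
The capacity $\alpha_c\in[0,\infty]$ is defined by
\begin{equation}
\label{capacity}
\frac1{\alpha_c}=\inf_{C}\sup_{M}\rho(C,M),\qquad
\rho(C,M)=\frac{\DD\big(\eta(C),\eta(M)\big)}{\tr(M^{-1}C)},
\end{equation}
where $C$ and $M$ run over the positive definite $d\times d$ matrices.
\end{definition}

\begin{theorem}
\label{main}
If $\alpha\ne\alpha_c$, there are $c,\gamma>0$ such that, for all large $n$, the following holds with probability at least $1-e^{-cn}$.
\begin{enumerate}
\item If $\alpha<\alpha_c$, the patterns are separable. Moreover there is a unit vector $w\in\A^n$ such that, for every $j$, the ball of radius $\gamma$ about $(Xw)_j$ lies in $K_{\ell_j}$.
\item If $\alpha>\alpha_c$, the patterns are not separable.
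\end{enumerate}
\end{theorem}

\begin{proof}
We say that an event is \emph{likely} if its complement has probability exponentially small in $n$. Finite intersections of likely events are likely. We divide the proof into four steps.

\medskip\noindent\emph{Step 1: Normalization.}
For positive definite $C$ put $r(C)=\sup_M\rho(C,M)$ and
\[
B_a^C=\eta(C)^{-1/2}B_a(dC)^{1/2},\qquad K^C_\ell=\eta(C)^{-1/2}K_\ell .
\]
These data define $X^C$, $\K^C$, $\eta^C$ and $\rho^C$, with the same Gaussian matrices $G^a$. We have $Xw\in\K$ if and only if $X^C\tilde w\in\K^C$, where $\tilde w_i=(dC)^{-1/2}w_i$. If $R(w,w)=C$, then $\tilde w\in T_n$. A change of variables gives
\[
\eta^C(I/d)=I,\qquad\rho^C(I/d,M)=\rho(C,\,d\,C^{1/2}MC^{1/2}).
\]

In Steps 2 and 3 we fix $C$, work with the normalized data, and drop the superscript. Thus
\begin{equation}
\label{rC}
r(C)=\sup_M\frac{\DD(I,\eta(M))}{d^{-1}\tr(M^{-1})} .
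\end{equation}
If $\Lambda$ is positive semidefinite of trace $1$, then $\tr\eta^*(\Lambda)=\ip{\eta(I)}\Lambda=d$, and so
\begin{equation}
\label{Fone}
F(\Lambda)\ge1 .
\end{equation}
This bound is what makes the estimates below uniform in $C$. We put
\[
U(\Lambda,\theta)=\{y\in\K^\circ:\ \|y\|=1,\ \|R(y,y)-\Lambda\|_2\le\theta\}.
\]
We will apply Theorem~\ref{gordon} to the sets $T_n$ and $U(\Lambda,\theta)$, once in each order. In both cases the vector $g\in\A^N$ is standard Gaussian, because $\eta(I/d)=I$.

\medskip\noindent\emph{Step 2: Below capacity.}
Let $\alpha<\alpha_c$, and choose $C$ such that $r=r(C)$ satisfies $\alpha r<1$. Fix $\Lambda$ of trace $1$, let $M$ be positive definite, and put $V=\eta(M)$. For $y\in\K^\circ$ and $z\in\K$,
\[
\ip yg\le\ip y{g-z}\le\ip{V}{R(y,y)}^{1/2}\Big(\sum_j\|V^{-1/2}(g_j-z_j)\|^2\Big)^{1/2}.
\]
We minimize over $z$, take expectations and use \eqref{rC}. Whenever $U(\Lambda,\theta)$ is non-empty we get
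\[
\E\max_{y\in U(\Lambda,\theta)}\ip yg\le
\Big(\ip M{\eta^*(\Lambda)}+\theta\|V\|_2\Big)^{1/2}
\Big(\frac{\alpha r}{d}\tr(M^{-1})+o(1)\Big)^{1/2}\sqrt n .
\]
Take $M=(\eta^*(\Lambda)+\tau I)^{-1/2}$. As $\tau\to0$, the product $\ip M{\eta^*(\Lambda)}\,d^{-1}\tr(M^{-1})$ tends to $F(\Lambda)^2$. Given $\epsilon>0$, we can therefore choose $\tau$, and then $\theta$, so that the right side is at most $(\sqrt{\alpha r}\,F(\Lambda)+\epsilon)\sqrt n$ for large $n$.

We now apply Theorem~\ref{gordon} to $X^t$, and use \eqref{frames} and \eqref{Fone}. For $\epsilon$ and $\theta=\theta(\Lambda)$ small enough, it is likely that every $y\in U(\Lambda,\theta)$ satisfies
\[
\|X^ty\|\ge\max_{w\in T_n}\ip{y}{Xw}\ge c_1\sqrt n,\qquad c_1=\tfrac12(1-\sqrt{\alpha r}).
\]
The matrices $\Lambda$ form a compact set, which is covered by finitely many of the balls of radius $\theta(\Lambda)$. Hence it is likely that
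\begin{equation}
\label{dual}
\|X^ty\|\ge c_1\sqrt n\,\|y\|\qquad\text{for all }y\in\K^\circ .
\end{equation}

Choose $u_\ell$ so that the ball of radius $1$ about $u_\ell$ lies in $K_\ell$, and let $u=(u_{\ell_j})_j$. Then $\|u\|\le c_2\sqrt n$ for a constant $c_2$. We claim that \eqref{dual} gives a vector $w$ with $\|w\|\le c_2/c_1$ and $Xw-u\in\K$. If not, the compact convex set of these vectors $Xw-u$ is strictly separated from $\K$. So some $y\in\K^\circ$ satisfies $\ip y{Xw-u}>0$ whenever $\|w\|\le c_2/c_1$. This gives $(c_2/c_1)\|X^ty\|<c_2\sqrt n\,\|y\|$, contrary to \eqref{dual}. Undoing the fixed change of variables and rescaling $w$, we obtain (1).

\medskip\noindent\emph{Step 3: Above capacity, for one matrix $C$.}
Let $\alpha>\alpha_c$, and fix $r$ with $1/\alpha<r<1/\alpha_c$. We show that, for each $C$, it is likely that
\begin{equation}
\label{gap}
\min_{w\in T_n}\dist(Xw,\K)\ge c_3\sqrt n,\qquad c_3=\tfrac12(\sqrt{\alpha r}-1).
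\end{equation}

Since $r(C)>r$, there is by \eqref{rC} a matrix $M$ such that $V=\eta(M)$ and $D=\DD(I,V)$ satisfy $D>r\,d^{-1}\tr(M^{-1})$. Let $z_\ell(\zeta)$ minimize $\|V^{-1/2}(\zeta-z)\|$ over $z\in K_\ell$, and put $y_\ell(\zeta)=V^{-1}(\zeta-z_\ell(\zeta))$. The optimality conditions give $y_\ell\in K_\ell^\circ$ and $\ip{y_\ell}{z_\ell}=0$, so that
\[
\ip{y_\ell}{\zeta}=\ip{y_\ell}{Vy_\ell}=\|V^{-1/2}(\zeta-z_\ell)\|^2 .
\]
With $\Lambda_0=\sum_\ell p_\ell\,\E\,y_\ell y_\ell^t$, we obtain
\[
\sum_\ell p_\ell\,\E\ip{y_\ell}\zeta=\ip M{\eta^*(\Lambda_0)}=D>0 .
\]
The Cauchy--Schwarz inequality for $\|\cdot\|_2$ now gives
\[
F(\Lambda_0)^2\le d^{-1}\tr(M^{-1})\,\ip M{\eta^*(\Lambda_0)}\le D^2/r .
\]

Put $\Lambda=\Lambda_0/\tr\Lambda_0$ and fix $\theta>0$. Let $\hat y$ be the vector $(y_{\ell_j}(g_j))_j$ divided by its norm. By the law of large numbers, $\hat y\in U(\Lambda,\theta)$ with probability tending to $1$, and $N^{-1/2}\ip{\hat y}g$ tends in probability to $D/\sqrt{\tr\Lambda_0}\ge\sqrt r\,F(\Lambda)$. The maximum of $\ip yg$ over $U(\Lambda,\theta)$ is a $1$-Lipschitz function of $g$, so by concentration
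\[
\E\max_{y\in U(\Lambda,\theta)}\ip yg\ge\big(\sqrt{\alpha r}\,F(\Lambda)-o(1)\big)\sqrt n .
\]
Every unit vector $y\in\K^\circ$ satisfies $\dist(Xw,\K)\ge\ip y{Xw}$. Hence \eqref{gap} follows from Theorem~\ref{gordon}, \eqref{frames} and \eqref{Fone}.

\medskip\noindent\emph{Step 4: Above capacity, for all $C$ at once.}
We restore the superscripts. Say that $C$ and $C'$ are $\delta$-close if, for all $a$, $\ell$ and $z\in\A$,
\[
\|B_a^C-B_a^{C'}\|\le\delta,\qquad|\dist(z,K_\ell^C)-\dist(z,K_\ell^{C'})|\le\delta\|z\| .
\]
We have $\|B_a^C\|\le\sqrt d$, because $\eta^C(I)=dI$. The distance to a cone is a homogeneous $1$-Lipschitz function. By the Arzel\`a--Ascoli theorem there is thus, for each $\delta>0$, a finite set $\mathcal N$ of positive definite matrices, independent of $n$, such that every $C$ is $\delta$-close to some $C'\in\mathcal N$.

It is likely that \eqref{gap} holds for all $C'\in\mathcal N$, and that $\sum_a\|G^a\|\le c_4\sqrt n$, where $c_4$ depends only on $m$ and $\alpha$. Suppose that these events occur and that $w$ separates the patterns. Separation is an open condition and $n\ge d$, so we may assume that $C=R(w,w)$ is invertible. Then $\tilde w\in T_n$ and $X^C\tilde w\in\K^C$. If $C'\in\mathcal N$ is $\delta$-close to $C$, we get
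\[
\dist(X^{C'}\tilde w,\K^{C'})\le\|X^{C'}-X^C\|+\delta\|X^C\|\le\delta(1+\sqrt d)\,c_4\sqrt n .
\]
Since $c_3$ does not depend on $C'$, this contradicts \eqref{gap} once $\delta$ has been chosen small enough. This proves (2).
\end{proof}

\subsection{The role of the multiplication}
We now evaluate \eqref{capacity}. The number
\[
\delta_K=\DD(I,I)=\sum_\ell p_\ell\,\E\dist(\zeta,K_\ell)^2
\]
depends only on the cells and their frequencies. In the language of \cite{ALMT} it is the mean statistical dimension of the polar cells. For $k$ sectors in the plane it equals $\frac32-\frac2k$.

\begin{theorem}
\label{explicit}
For $\A=\C$, $\mathbb H$ or $\mathbb O$, and arbitrary cells, we have $\alpha_c=d/\delta_K$. For $\A=\BC$, and arbitrary cells, we have
\[
\frac1{\alpha_c}=\inf_{\mathfrak a}\sup_{\mathfrak b}
\frac{\sum_\ell p_\ell\,\E\dist(\mathfrak a\mathfrak b\,\zeta,\ \mathfrak bK_\ell)^2}{4\,\|\mathfrak a\mathfrak b\|^2},
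\]
where $\mathfrak a$ and $\mathfrak b$ run over the hyperbolic numbers $s\e_1+t\e_2$ with $s,t>0$.
\end{theorem}

\begin{proof}
By Remark~\ref{examples} we have $\eta(C)=d\,\overline C$, where $\overline C$ is the average of $OCO^t$ over $O(d)$ in the first case and over $O(2)\times O(2)$ in the second. So the numerator of $\rho(C,M)$ is $\DD(\overline C,\overline M)$. Since $\overline M^{\,-1}$ is invariant under the group, $\rho(C,\overline M)=\rho(\overline C,\overline M)$. Since $M\mapsto\tr(M^{-1}\overline C)$ is convex and invariant, $\rho(\overline C,M)\le\rho(\overline C,\overline M)$. Therefore
\[
\sup_M\rho(C,M)\ge\sup_M\rho(\overline C,\overline M)=\sup_M\rho(\overline C,M),
\]
and both matrices in \eqref{capacity} may be taken invariant. In the first case they are scalar, and $\rho=\delta_K/d$. In the second they are the multiplications by hyperbolic numbers $\mathfrak a^2$ and $\mathfrak b^{-2}$, and $\tr(M^{-1}C)=4\|\mathfrak a\mathfrak b\|^2$.
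\end{proof}

\begin{remark}
Neither of the algebras $\BC$ and $\mathbb H$ is always the better one. We identify both with $\R^4$ and use the same cells. If each cell is the product of a half-plane in $\C\e_1$ and a quadrant in $\C\e_2$, Theorem~\ref{explicit} gives the capacity $2$ over $\BC$ and $8/3$ over $\mathbb H$. Now take the two cells $\pm\{|\lambda_2|\le t\operatorname{Re}\lambda_1\}$. Over $\BC$ it is necessary and sufficient to match the signs of $\operatorname{Re}\lambda_1$, as one sees by using weights in $\C\e_1$, so the capacity is $4$ for every $t>0$. Over $\mathbb H$ it tends to $8/5$ as $t\to0$, because $\delta_K\to5/2$.
\end{remark}

These differences disappear for symmetric activation functions. The first hypothesis of the next theorem holds when the basis elements act by signed permutations. This is so for the multicomplex and hyperbolic numbers, the non-degenerate Clifford algebras of any signature, the Cayley--Dickson algebras and the algebras of finite groups.

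\begin{theorem}
\label{isotropic}
Assume that the matrices $B_a$ are orthogonal. Assume also that a group of orthogonal maps, acting irreducibly on $\R^d$, permutes the cells and preserves their frequencies. Then $\alpha_c=d/\delta_K$.
\end{theorem}

\begin{proof}
Dividing $\eta$ by $m$ does not change $\rho$, and makes $\eta$ an average of orthogonal conjugations. Then $\eta(I)=I$, the map $\eta$ preserves the trace, and by convexity and concavity respectively
\[
\tr\big(\eta(M)^{-1}\big)\le\tr(M^{-1}),\qquad\tr\big(\eta(C)^{1/2}\big)\ge\tr(C^{1/2}).
\]
Let $y_\ell$ be the projection of $\zeta$ onto $K_\ell^\circ$. The symmetric parts of $\sum p_\ell\E\,y_\ell y_\ell^t$ and $\sum p_\ell\E\,y_\ell\zeta^t$ commute with the group and have trace $\delta_K$. So both equal $(\delta_K/d)I$.

Since $\zeta-y_\ell\in K_\ell$, we have $\DD(I,V)\le(\delta_K/d)\tr(V^{-1})$. Hence $\rho(I,M)\le\delta_K/d$ for all $M$. On the other hand, for $z\in K_\ell$,
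\[
\|V^{-1/2}(Q^{1/2}\zeta-z)\|^2\ge2\ip{y_\ell}{Q^{1/2}\zeta}-\ip{y_\ell}{Vy_\ell},
\]
so that $\DD(Q,V)\ge(\delta_K/d)\big(2\tr(Q^{1/2})-\tr V\big)$. Hence $\rho(C,C^{1/2})\ge\delta_K/d$ for all $C$.
\end{proof}

The group need not be related to the multiplication in any way. The theorem includes the real network $m=1$, $B_1=I$. So under its hypotheses the real and the hypercomplex neurons store the same number $1/\delta_K$ of patterns per real weight.

\begin{corollary}
Consider the real perceptron with $k$ equally frequent classes, which assigns to $x\in\R^n$ the index of the largest of $k$ linear forms in $x$. Its capacity is
\[
\alpha_c=(k-1)\Big/\ \E\min_{t\in\R}\Big[(t-\zeta_1)^2+\sum_{\ell=2}^k\max(\zeta_\ell-t,0)^2\Big],
\]
where the $\zeta_\ell$ are independent standard Gaussian variables. It equals $2$ for $k=2$ and $12/5$ for $k=3$.
\end{corollary}

\begin{proof}
We may assume that the $k$ forms add up to zero, so that $d=k-1$. The symmetric group acts irreducibly on the vectors of sum zero and permutes the cells $\{z:z_\ell=\max_sz_s\}$, so Theorem~\ref{isotropic} applies. In $\R^k$ these cells are invariant under adding a constant vector, so distances to them may be computed in $\R^k$. This gives the stated value of $\delta_K$. For $k=2$ the cells are half-lines, and for $k=3$ they are three equal sectors.
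\end{proof}

\subsection{The perceptron algorithm below capacity}
Let $o_\ell$ be distinct unit vectors in $\A$, and let $K_\ell$ be the set of $z$ for which $\ip z{o_\ell}$ is largest. The algorithm starts at $w=0$. When it meets a pattern $j$, with label $q$, such that $\ip{(Xw)_j}{o_q-o_s}\le0$ for some $s\ne q$, it makes the correction
\begin{equation}
\label{rule}
w_i\longmapsto w_i+\sum_ax^a_{ji}B_a^t(o_q-o_s),\qquad i=1,\dots,n.
\end{equation}
For $P$ the vectors $o_\ell$ bisect the sectors, and for $\mathcal P$ they do so in each component. The added term is then $(o_q-o_s)\overline{x_{ji}}$ and $(o_q-o_s)x_{ji}^*$ respectively.

\begin{corollary}
With probability tending to $1$ the following holds. If $\alpha<\alpha_c$, the rule \eqref{rule} makes $O(n)$ corrections, in whatever order the patterns are presented. If $\alpha>\alpha_c$ and every pattern is presented infinitely often, it makes infinitely many.
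\end{corollary}

\begin{proof}
The second statement is part (2) of Theorem~\ref{main}. For the first we use Novikoff's argument \cite{novikoff}. Let $w^\circ$ be the unit vector of part (1), and let $\gamma'=\gamma\min_{q\ne s}\|o_q-o_s\|$. Each correction adds to $w$ a vector $v$ with $\ip wv\le0$, $\ip{w^\circ}v\ge\gamma'$ and $\|v\|\le2\|X\|$. With probability tending to $1$ we have $2\|X\|\le c\sqrt n$ for a constant $c$. After $t$ corrections it follows that $\gamma't\le\|w\|\le c\sqrt{tn}$, so $t\le(c/\gamma')^2n$.
\end{proof}

\section{Conclusions and Future Work}

For Gaussian patterns the separability hypothesis of the perceptron theorem has a sharp threshold, and the algebra enters this threshold only through its covariance map $\eta$. Outside the setting of Section~\ref{complex}, our proofs use the Gaussian distribution and do not give the width of the transition, which in that section is of order $\sqrt n$. It would be of interest to treat inputs drawn from a finite group of units, to include a bias term, and to find the best margin as a function of $\alpha$. Since Theorem~\ref{gordon} needs no convexity, it may also be useful for neurons with discrete weights.

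\begin{thebibliography}{99}

\bibitem{aizenberg} Aizenberg,~I., {\em Complex-Valued Neural Networks with Multi-Valued Neurons}, Springer, 2011.

\bibitem{ADV} Alpay,~D., Diki,~K., Vajiac,~M., ``A note on the complex and bicomplex valued neural networks'', arXiv preprint (2022).

\bibitem{AL} Amelunxen,~D., Lotz,~M., ``Intrinsic volumes of polyhedral cones: a combinatorial perspective'', Discrete Comput. Geom., Vol. 58 (2017), pp. 371--409.

\bibitem{ALMT} Amelunxen,~D., Lotz,~M., McCoy,~M.B., Tropp,~J.A., ``Living on the edge: phase transitions in convex programs with random data'', Inf. Inference, Vol. 3 (2014), pp. 224--294.

\bibitem{BZ} Bellec,~P.C., Zhang,~C.-H., ``Second-order Stein: SURE for SURE and other applications in high-dimensional inference'', Ann. Statist., Vol. 49 (2021), pp. 1864--1903.

\bibitem{bolle} Boll\'e,~D., ``Multi-state neural networks based upon spin-glasses: a biased overview'', arXiv:cond-mat/0307104.

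\bibitem{BP} Bosch,~D., Panahi,~A., ``A novel convex Gaussian min max theorem for repeated features'', Proceedings of AISTATS (2025).

\bibitem{cover} Cover,~T.M., ``Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition'', IEEE Trans. Electron. Comput., Vol. 14 (1965), pp. 326--334.

\bibitem{dries} van den Dries,~L., {\em Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{gardner} Gardner,~E., ``The space of interactions in neural network models'', J. Phys. A, Vol. 21 (1988), pp. 257--270.

\bibitem{GBK} Gerl,~F., Bauer,~K., Krey,~U., ``Learning with $Q$-state clock neurons'', Z. Phys. B, Vol. 88 (1992).

\bibitem{GK} Gerl,~F., Krey,~U., ``Storage capacity and optimal learning of Potts-model perceptrons by a cavity method'', J. Phys. A, Vol. 27 (1994).

\bibitem{gordon85} Gordon,~Y., ``Some inequalities for Gaussian processes and applications'', Israel J. Math., Vol. 50 (1985), pp. 265--289.

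\bibitem{gordon88} Gordon,~Y., ``On Milman's inequality and random subspaces which escape through a mesh in $\R^n$'', Lecture Notes in Math., Vol. 1317, Springer (1988), pp. 84--106.

\bibitem{loureiro} Loureiro,~B., Sicuro,~G., Gerbelot,~C., Pacco,~A., Krzakala,~F., Zdeborov\'a,~L., ``Learning Gaussian mixtures with generalized linear models: precise asymptotics in high-dimensions'', Advances in Neural Information Processing Systems, Vol. 34 (2021).

\bibitem{NR} Nadal,~J.-P., Rau,~A., ``Storage capacity of a Potts-perceptron'', J. Phys. I France, Vol. 1 (1991), pp. 1109--1121.

\bibitem{novikoff} Novikoff,~A., ``On convergence proofs for perceptrons'', Proc. Sympos. Math. Theory of Automata (1962), pp. 615--622.

\bibitem{panchenko} Panchenko,~D., ``Free energy in the Potts spin glass'', Ann. Probab., Vol. 46 (2018), pp. 829--864.

\bibitem{rosenblatt} Rosenblatt,~F., {\em Principles of Neurodynamics}, Spartan Books, 1962.

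\bibitem{ST} Shcherbina,~M., Tirozzi,~B., ``Rigorous solution of the Gardner problem'', Comm. Math. Phys., Vol. 234 (2003), pp. 383--422.

\bibitem{stojnic} Stojnic,~M., ``Another look at the Gardner problem'', arXiv:1306.3979.

\bibitem{talagrand} Talagrand,~M., {\em Mean Field Models for Spin Glasses}, Vol. II, Springer, 2011.

\bibitem{vershynin} Vershynin,~R., {\em High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{wendel} Wendel,~J.G., ``A problem in geometric probability'', Math. Scand., Vol. 11 (1962), pp. 109--111.

\end{thebibliography}

\end{document}
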